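# Estimating a Probability with n States: The Exact Minimax Solution

Claude

*Autonomous unpublished manuscript*

*Abstract*—The bias $p$ of a coin is to be estimated from an unending sequence of independent tosses by a time-invariant machine that has $n$ states and may make probabilistic transitions. For every $n\ge2$, a machine is constructed whose long-run mean-square error, in the worst case over $p$, is exactly the least possible. This answers a question posed by Leighton and Rivest in 1986. The machine is a counter whose estimates are given by a first-order recurrence, and its error is the same for every $p$. It is shown that every optimal machine is this counter, up to the start state and a rescaling of the transitions between neighboring states. The optimal error is $1/(6n+3\ln n+O(1))$. The lower bound uses a least favorable prior, which is obtained by iterating a conformal map.

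## I. Introduction

Suppose that a coin is tossed forever, producing independent bits $X_1,X_2,\dots$ that equal one with probability $p$ and zero with probability $q=1-p$. We wish to estimate $p$ with a device that has only $n$ states.

We use the model of Leighton and Rivest [11]. A *finite-state estimator* (FSE) is specified by a start state, a real estimate for each state, and the probabilities $\tau_{ijk}$ of going from state $i$ to state $j$ on reading the bit $k$. These data do not vary with time. The FSE is *deterministic* if every $\tau_{ijk}$ is zero or one. Writing $e_t$ for the estimate held after $t$ bits, we measure the FSE by

$$\sigma^2(p)=\lim_{T\to\infty}\frac1T\sum_{t=1}^T E\big((e_t-p)^2\big),$$

and we call $\sup_p\sigma^2(p)$ its *worst-case error*.

The simplest examples are *counters*. In a counter, a one moves state $i$ to state $i+1$ with some probability $u_i$, and a zero moves state $i$ to state $i-1$ with some probability $v_i$. Otherwise the state is unchanged. Samaniego [14] found a counter whose long-run distribution is that of the number of heads in $n-1$ tosses. Its worst-case error is $1/(4(n-1))$. Labeling its states with the minimax estimates of Hodges and Lehmann [9] lowers this to $1/(4(1+\sqrt{n-1})^2)$.

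In the other direction, Leighton and Rivest showed that every $n$-state FSE has worst-case error at least

$$\frac{2n(n+1)}{(3n+2)(3n+1)^2}\sim\frac{2}{27n}.$$

Berg, Ordentlich, and Shayevitz [4] later attained error $O(1/n)$ with deterministic FSE's. These results determine the optimal error up to a constant factor. The second open question in [11] asks for an FSE that is exactly optimal, for every $n$. In this paper we construct that FSE.

*Main Theorem:* Let $n\ge2$. There is exactly one number $r=r_n>0$, and one sequence $r=\eta_1<\eta_2<\dots<\eta_n=1-r$, such that

$$\eta_{i+1}-\eta_i=r^2\left(\frac1{\eta_i}+\frac1{1-\eta_{i+1}}\right),\qquad 1\le i<n.\tag{1}$$

Put $y_i=\eta_i+r^2/\eta_i$ and

$$u_i=y_i\big((1-\eta_i)^2-r^2\big),\qquad v_{i+1}=(1-y_i)\big(\eta_{i+1}^2-r^2\big),\qquad 1\le i<n.\tag{2}$$

Then the following hold.

a) The counter with estimates $\eta_i$ and transition probabilities (2) has $\sigma^2(p)=r^2$ for all $p\in[0,1]$.

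b) Every $n$-state FSE has $\sigma^2(p)\ge r^2$ for some $p\in(0,1)$.

c) An $n$-state FSE has worst-case error $r^2$ if and only if, after its states are renumbered, it is a counter with estimates $\eta_i$ and transition probabilities $c_iu_i$ and $c_iv_{i+1}$, for some positive $c_1,\dots,c_{n-1}$. The start state is arbitrary. For $n\ge3$, no such FSE is deterministic.

d) As $n\to\infty$, $\;1/r_n^2=6n+3\ln n+O(1)$.

For example, $r_2=1/4$, $r_3=(\sqrt2-1)/2$, and $r_4$ is the real root of $16r^3+8r^2+9r=2$. The following table compares the reciprocals of the worst-case errors.

| $n$ | Samaniego | With Hodges–Lehmann estimates | Optimal | Optimal estimates |
|---|---|---|---|---|
| 2 | 4 | 16 | 16 | .250, .750 |
| 3 | 8 | 23.31 | 23.31 | .207, .500, .793 |
| 4 | 12 | 29.86 | 30.18 | .182, .421, .579, .818 |
| 5 | 16 | 36 | 36.83 | .165, .373, .500, .627, .835 |
| large | $\sim4n$ | $\sim4n$ | $\sim6n$ | |

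The main difficulty is part b). An exact lower bound calls for a prior on $p$ under which all $n$ possible head counts in $n-1$ tosses leave the same posterior variance $r^2$. The recurrence (1) dictates the moments of this prior, but it does not show that any positive measure has those moments. We prove that one does by extending the recurrence to a conformal map in the upper half-plane and conjugating that map to a translation.

Section II recalls the facts about Markov chains that we need. Section III constructs the counter, and Section IV proves the lower bound. Section V determines all optimal FSE's, and Section VI estimates $r_n$. Related work and open questions are discussed in Section VII. The prior is constructed in the Appendix.

## II. Background on Long-Run Distributions

For fixed $p$, an FSE is a Markov chain with transition matrix $P=(\tau_{ij1}p+\tau_{ij0}q)$. Let $\pi_j(p)$ be the long-run average probability of state $j$, starting from the start state. Then $\pi P=\pi$. If state $j$ has estimate $\xi_j$, then $\sigma^2(p)=\sum_j\pi_j(p)(\xi_j-p)^2$.

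We use the following consequence of the Markov chain tree theorem. It does not require the chain to be irreducible.

*Theorem (Leighton and Rivest [11, Sec. IV]):* For every $n$-state FSE there are constants $b_{ij}\ge0$, $1\le i,j\le n$, not all zero, such that for $0<p<1$,

$$\pi_j(p)=\frac1{g(p)}\sum_{i=1}^n b_{ij}\,p^{i-1}q^{n-i},\qquad g(p)=\sum_{i,j}b_{ij}\,p^{i-1}q^{n-i}.\tag{3}$$

For a counter in which $u_1,\dots,u_{n-1}$ and $v_2,\dots,v_n$ are positive, the flow from $i$ to $i+1$ must equal the flow back. Hence

$$\pi_i(p)\ \propto\ a_i\,p^{i-1}q^{n-i},\qquad\text{where } a_1=1,\quad a_{i+1}v_{i+1}=a_iu_i.\tag{4}$$

This also holds at $p=0$ and $p=1$, where the counter is absorbed at one of its ends.

## III. An FSE with Constant Error

Define

$$A(z)=z+\frac{r^2}{z},\qquad B(z)=z-\frac{r^2}{1-z}.$$

The recurrence (1) says that $B(\eta_{i+1})=A(\eta_i)$. The function $A$ is strictly increasing on $[r,\infty)$, and $B$ is strictly increasing on $(-\infty,1-r]$.

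*Lemma 1:* The number $r$ and the sequence $\eta_i$ in the Main Theorem exist and are unique. They satisfy $\eta_{n+1-i}=1-\eta_i$.

*Proof:* For $r>0$, let

$$C(y)=\begin{cases}\tfrac12\left(1+y-\sqrt{(1-y)^2-4r^2}\right),& y\le1-2r,\\[2pt] y+r,& y>1-2r.\end{cases}$$

The first branch is the inverse of $B$ on $(-\infty,1-r]$, and the second takes values above $1-r$. The function $C$ is continuous in $(y,r)$ and strictly increasing in each variable. Also $y<C(y)\le y+r$.

Set $\eta_1(r)=r$ and $\eta_{i+1}(r)=C(A(\eta_i(r)))$. This sequence increases with $i$. By induction, $\eta_i(r)$ is continuous and strictly increasing in $r$, and $r\le\eta_i(r)\le(2i-1)r$. Thus $\eta_n(r)+r$ tends to zero with $r$ and exceeds one at $r=1/2$. It therefore equals one for exactly one $r$.

For that $r$, every $\eta_i(r)$ is at most $1-r$. So only the first branch of $C$ is used, and (1) holds. Conversely, every increasing solution of (1) with the required endpoints arises in this way. Finally, $1-\eta_{n+1-i}$ is also such a solution, so it equals $\eta_i$. ∎

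From now on $r=r_n$. Put $y_0=B(\eta_1)$, so that

$$y_{i-1}=B(\eta_i),\qquad y_i=A(\eta_i),\qquad 1\le i\le n.$$

Since $y_0=r(1-2r)/(1-r)$ and $y_n=1-y_0$, we have

$$0<y_0<y_1<\dots<y_n<1,\qquad y_1=2r,\qquad y_{n-1}=1-2r.$$

In particular $r\le1/4$, and the numbers in (2) lie strictly between zero and one. Writing $s_i=\eta_i(1-\eta_i)-r^2>0$, we also have

$$\frac{1-y_{i-1}}{y_{i-1}}=\frac{(1-\eta_i)^2+r^2}{s_i},\qquad \frac{y_i}{1-y_i}=\frac{\eta_i^2+r^2}{s_i}.\tag{5}$$

We now prove part a). Since $p+q=1$,

$$(\eta_i-p)^2-r^2=\alpha_iq^2-\beta_i\,pq+\gamma_ip^2,$$

where

$$\alpha_i=\eta_i^2-r^2,\qquad \beta_i=2\eta_i(1-\eta_i)+2r^2,\qquad\gamma_i=(1-\eta_i)^2-r^2.$$

Here $\alpha_1=\gamma_n=0$, and the other $\alpha_i$ and $\gamma_i$ are positive. For any numbers $b_1,\dots,b_n$, collecting terms gives

$$\sum_{i=1}^n b_i\,p^{i-1}q^{n-i}\big((\eta_i-p)^2-r^2\big)=\sum_{i=1}^n\big(\alpha_{i+1}b_{i+1}-\beta_ib_i+\gamma_{i-1}b_{i-1}\big)\,p^iq^{n+1-i},\tag{6}$$

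where terms with subscript $0$ or $n+1$ are zero. By (4), it suffices to show that the right side vanishes when $b_i=a_i$.

With $u_n=v_1=0$, equation (2) reads $u_i=y_i\gamma_i$ and $v_i=(1-y_{i-1})\alpha_i$ for all $i$. Using (4) and then (5),

$$\begin{aligned}
\alpha_{i+1}a_{i+1}+\gamma_{i-1}a_{i-1}&=\frac{a_iu_i}{1-y_i}+\frac{a_iv_i}{y_{i-1}}\\
&=\frac{a_i}{s_i}\Big(\gamma_i(\eta_i^2+r^2)+\alpha_i\big((1-\eta_i)^2+r^2\big)\Big)\\
&=\frac{a_i}{s_i}\big(2\eta_i^2(1-\eta_i)^2-2r^4\big)\\
&=\beta_ia_i .
\end{aligned}$$

Hence $\sigma^2(p)=r^2$ for every $p$.

## IV. The Lower Bound

As in [11], we clear the denominator in (3) and integrate against a measure. Leighton and Rivest use the measure $p^nq^n\,dp$. We use one that makes the resulting inequality exact.

Define $M_0,\dots,M_{n+1}$ by

$$M_0=1,\qquad M_{k+1}=M_k\,\frac{y_k}{1-y_k}.\tag{7}$$

The following result is proved in the Appendix.

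*The Moment Theorem:* There is a finite positive measure $\mu$ on $(0,1)$, with infinite support, such that

$$\int p^kq^{n+1-k}\,d\mu(p)=M_k,\qquad 0\le k\le n+1.$$

*Lemma 2:* There are positive numbers $\omega_1,\dots,\omega_n$ such that, for $1\le i\le n$ and all real $\xi$,

$$\int p^{i-1}q^{n-i}\big((\xi-p)^2-r^2\big)\,d\mu(p)=\omega_i(\xi-\eta_i)^2.$$

*Proof:* Let $\omega_i=M_i/s_i$. By (5) and (7),

$$M_{i-1}=\omega_i\big((1-\eta_i)^2+r^2\big),\quad M_i=\omega_i\big(\eta_i(1-\eta_i)-r^2\big),\quad M_{i+1}=\omega_i(\eta_i^2+r^2).$$

Consider the measure $p^{i-1}q^{n-i}d\mu$. Since $1=(p+q)^2$, its mass is $M_{i-1}+2M_i+M_{i+1}=\omega_i$. Since $p=p(p+q)$, its first moment is $M_i+M_{i+1}=\omega_i\eta_i$. Its second moment is $M_{i+1}=\omega_i(\eta_i^2+r^2)$. After normalization it thus has mean $\eta_i$ and variance $r^2$, and the identity follows. ∎

Now take any $n$-state FSE, with estimates $\xi_j$ and with $b_{ij}$ and $g$ as in (3). Then

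$$g(p)\big(\sigma^2(p)-r^2\big)=\sum_{i,j}b_{ij}\,p^{i-1}q^{n-i}\big((\xi_j-p)^2-r^2\big).\tag{8}$$

By Lemma 2,

$$\int g(p)\big(\sigma^2(p)-r^2\big)\,d\mu(p)=\sum_{i,j}b_{ij}\,\omega_i(\xi_j-\eta_i)^2\ \ge\ 0.\tag{9}$$

Since $g$ is positive on $(0,1)$, some $p$ in this interval has $\sigma^2(p)\ge r^2$. This proves part b).

## V. Uniqueness of the Optimal FSE

It is shown in [11] that any FSE can be replaced by a counter with no greater error. We now show that an optimal FSE must already be a counter, and we identify it.

The counters in part c) all have the distribution (4), so they are optimal. Conversely, suppose that an $n$-state FSE has $\sigma^2(p)\le r^2$ for all $p$. Then both sides of (9) vanish.

From the right side of (9), $b_{ij}=0$ unless $\xi_j=\eta_i$. From the left side, the polynomial (8) vanishes on the support of $\mu$. That support is infinite, so the polynomial is identically zero. Thus (6) is identically zero for $b_i=\sum_jb_{ij}$.

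The polynomials $p^iq^{n+1-i}$ are linearly independent. Hence

$$\alpha_{i+1}b_{i+1}=\beta_ib_i-\gamma_{i-1}b_{i-1},\qquad 1\le i<n.\tag{10}$$

Since $\alpha_{i+1}>0$, these equations determine the $b_i$ from $b_1$. The $a_i$ of Section III satisfy the same equations, so $(b_i)$ is a positive multiple of $(a_i)$.

In particular every $b_i$ is positive, so each of the $n$ distinct numbers $\eta_i$ is the estimate of some state. We may therefore number the states so that $\xi_i=\eta_i$. Then $b_{ij}=0$ for $i\ne j$, and $\pi_i$ is proportional to $a_ix^{i-1}$, where $x=p/q$.

The equation $\pi P=\pi$ now reads

$$a_j\big(x^{j-1}+x^j\big)=\sum_{i=1}^n a_i\big(\tau_{ij0}\,x^{i-1}+\tau_{ij1}\,x^i\big)\qquad\text{for all }x>0.$$

All coefficients on the right are nonnegative, so no term can cancel another. It follows that $\tau_{ij0}=0$ unless $j\in\{i-1,i\}$, and that $\tau_{ij1}=0$ unless $j\in\{i,i+1\}$. The FSE is therefore a counter.

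Let its transition probabilities be $u_i'$ and $v_i'$. Balancing the flow between $i$ and $i+1$ gives $a_iu_i'=a_{i+1}v_{i+1}'$. Hence $(u_i',v_{i+1}')=c_i(u_i,v_{i+1})$ for some $c_i\ge0$. If $c_i$ were zero, some state could not be reached from the start state, although every $\pi_j$ is positive. So $c_i>0$.

Finally, if this counter is deterministic, then $u_1'=v_2'=1$, and so $a_1=a_2$. By (10), this requires $\alpha_2=\beta_1=2r$. For $n\ge3$, symmetry gives $\eta_2\le1/2$, and (1) gives $\eta_2\le3r$. Then $\alpha_2<\eta_2^2\le3r/2$, a contradiction. This proves part c).

## VI. The Size of the Optimal Error

Let $\Delta_i=\eta_{i+1}-\eta_i$ and $F(x)=3x^2-2x^3$. All sums in this section run over $1\le i<n$. Equation (1) is equivalent to

$$\Delta_i\,\eta_i(1-\eta_{i+1})=r^2(1-\Delta_i).$$

Therefore

$$\begin{aligned}F(\eta_{i+1})-F(\eta_i)&=6\Delta_i\eta_i(1-\eta_{i+1})+3\Delta_i^2-2\Delta_i^3\\&=6r^2(1-\Delta_i)+3\Delta_i^2-2\Delta_i^3.\end{aligned}$$

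We sum over $i$, using $\sum\Delta_i=1-2r$ and $F(1-r)-F(r)=1-6r^2+4r^3$. The result is

$$1=6(n-1)r^2+8r^3+3\sum\Delta_i^2-2\sum\Delta_i^3.\tag{11}$$

Since $\eta_{i+1}\ge\eta_i+r^2/\eta_i$, we have $\eta_i^2\ge(2i-1)r^2$. Also $1-\eta_{i+1}=\eta_{n-i}$. Put $m_i=2\min(i,n-i)-1$ and $\delta_i=\Delta_i/\eta_i$. Then (1) gives

$$\Delta_i\le\frac{2r}{\sqrt{m_i}},\qquad\delta_i\le\frac2{m_i}.$$

Consequently $\sum\Delta_i^3=O(r^3)$ and $\sum\delta_i^2=O(1)$. Because $\prod(1+\delta_i)=(1-r)/r$, it follows that $\sum\delta_i=\ln(1/r)+O(1)$. By (1) and symmetry,

$$\sum\Delta_i^2=r^2\sum\left(\frac{\Delta_i}{\eta_i}+\frac{\Delta_i}{1-\eta_{i+1}}\right)=2r^2\sum\delta_i .$$

Dividing (11) by $r^2$ now gives

$$r^{-2}=6n+3\ln(r^{-2})+O(1).$$

Thus $r^{-2}=\Theta(n)$, so $\ln(r^{-2})=\ln n+O(1)$. This proves part d).

## VII. Remarks

For testing between two simple hypotheses, Hellman and Cover [8] determined the exact infimum of the error probability with $n$ states. The Main Theorem is a counterpart for estimation, and here the optimum is always attained.

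The earlier bounds for general FSE's that we know of match only up to constant factors. Besides the work cited in the introduction, Jain and Tyagi [10] studied multiplicative accuracy and showed that counters with Gaussian stationary distributions are optimal in order. A survey is given in [5]. Wu, Wang, and Deng [15] recently found minimax rates for Gaussian means when the machine has a free clock, which is a different model.

The device of pairing an estimator of constant risk with a least favorable prior is classical [9]. The Appendix also draws on ideas from outside estimation. Berg and Durán [3] connected a moment sequence generated by iterating $z-1/z$ with a Pick function, that is, a holomorphic self-map of the upper half-plane. Bertoin and Yor [6] showed that products of consecutive values of a Bernstein function form a moment sequence, and Berg [2] studied the infinite divisibility of such sequences. The last step of the Appendix adapts these facts to a bounded interval. The map $h$ in Lemma A3 is an Abel function, or Fatou coordinate, as in parabolic dynamics [12].

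Three questions remain.

1) What is the best deterministic FSE for each $n\ge3$?
2) Which $n$-state FSE exactly minimizes the average of $\sigma^2(p)$ under the uniform prior?
3) Is there a comparable exact solution when $p$ is known to lie in a proper subinterval of $[0,1]$?

## Appendix: Proof of the Moment Theorem

For $n=2$ we have $(M_0,\dots,M_3)=(1,\frac15,\frac15,1)$. The arcsine law $dp/(\pi\sqrt{pq})$ gives the integrals $(\frac5{16},\frac1{16},\frac1{16},\frac5{16})$, so a multiple of it will serve. We assume from now on that $n\ge3$.

Let $H$ be the open upper half-plane. We first interpolate the sequence $y_k$ by a holomorphic map of $H$ into itself. We then obtain $\mu$ from the integral representation of such maps. Besides the Riemann mapping theorem and the Schwarz–Pick lemma, we use four standard facts.

*Fact 1 (see [12]):* A conformal automorphism of $H$ with no fixed point in $H$ is conformally conjugate to $s\mapsto s+1$, to $s\mapsto s-1$, or to $s\mapsto\lambda s$ with $\lambda>1$. In the last case it moves every point a hyperbolic distance of at least $\ln\lambda$.

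*Fact 2 (reflection; see [1, Ch. 6]):* Let $h$ map a domain $U\subseteq H$ conformally onto $H$. Let $I$ be an open real interval, each point of which is the center of a disk whose upper half lies in $U$. Then $h$ extends meromorphically across $I$, and it maps $I$ injectively into $\mathbb R\cup\{\infty\}$. Its derivative is positive at each point of $I$ where it is finite.

*Fact 3 (Nevanlinna representation; see [7, Ch. II]):* Let $\theta$ be holomorphic on $H$ with $0<\operatorname{Im}\theta<\pi$. Suppose that it extends continuously, with real values, to an open real interval $J$. Then there are a real constant $c$ and a measurable $\varphi:\mathbb R\setminus J\to[0,1]$ such that

$$\theta(s)=c+\int_{\mathbb R\setminus J}\left(\frac1{t-s}-\frac t{1+t^2}\right)\varphi(t)\,dt,\qquad s\in H\cup J.$$

*Fact 4 (Richter [13]):* Given finitely many real functions integrable with respect to a positive measure on a set, there is a finitely supported positive measure on the same set that gives them the same integrals.

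The function $A$ is a Joukowski map. It takes $\{z\in H:|z|>r\}$ conformally onto $H$. Likewise $B$ takes $\{z\in H:|z-1|>r\}$ conformally onto $H$, and $B^{-1}$ will denote the inverse of this restriction. Let

$$D=\{z\in H:\ |z|>r,\ |z-1|>r\}.$$

This domain is simply connected. Hence

$$\Phi=A\circ B^{-1}:B(D)\to A(D)$$

is a conformal bijection between simply connected subdomains of $H$. If $w=B(z)$ with $z\in D$, then

$$\Phi(w)-w=\frac{r^2}{z}+\frac{r^2}{1-z}=\frac{r^2}{z(1-z)}.\tag{12}$$

So $\Phi$ has no fixed point. The reflection $z\mapsto1-\bar z$ preserves $D$ and conjugates $A$ to $B$. It therefore conjugates $\Phi$ to $\Phi^{-1}$.

Let $K$ be the set of $w\in H$ for which the iterate $\Phi^k(w)$ is defined for every integer $k$, positive or negative. Then $\Phi(K)=K$.

*Lemma A1:* The set $K$ contains the half-strip $\Omega=\{w\in H:\ r<\operatorname{Re}w<1-r\}$.

*Proof:* Let $w\in H$ have $\operatorname{Re}w>r$, and put $z=B^{-1}(w)$. Then

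$$\operatorname{Re}w=\operatorname{Re}z+\frac{r^2(\operatorname{Re}z-1)}{|z-1|^2}.$$

Hence either $\operatorname{Re}z\ge1$ or $\operatorname{Re}z>\operatorname{Re}w$. In both cases $\operatorname{Re}z>r$. Thus $z\in D$, so $\Phi(w)$ is defined, and

$$\operatorname{Re}\Phi(w)=\left(1+\frac{r^2}{|z|^2}\right)\operatorname{Re}z>r.$$

By induction, all forward iterates of $w$ are defined. By reflection, all backward iterates are defined when $\operatorname{Re}w<1-r$. ∎

Let $U$ be the connected component of the interior of $K$ that contains $\Omega$. It is invariant under the reflection.

*Lemma A2:* The domain $U$ is simply connected.

*Proof:* Let $\Gamma$ be a Jordan curve in $U$. It lies in the simply connected domain $B(D)$, and hence so does its inside. The map $\Phi$ carries the inside of $\Gamma$ onto the inside of $\Phi(\Gamma)$, which is again a Jordan curve in $K$. By induction, all forward iterates are defined on the inside of $\Gamma$. The same argument with $A(D)$ applies to the backward iterates.

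The inside of $\Gamma$ is therefore a connected open subset of $K$. It meets $U$, because $U$ is a neighborhood of $\Gamma$. So it is contained in $U$. ∎

*Lemma A3:* We have $\Phi(U)=U$. There are a conformal bijection $h:U\to H$ and a sign $\epsilon=\pm1$ such that

$$h(\Phi(w))=h(w)+\epsilon,\qquad w\in U.\tag{13}$$

*Proof:* Let $w_t$ be the point with real part $1/2$ and imaginary part $t$. The point $z=B^{-1}(w_t)$ satisfies $|z-w_t|=r^2/|z-1|<r$. By (12), $\Phi(w_t)-w_t\to0$ as $t\to\infty$. In particular $\Phi(w_t)\in\Omega$ for large $t$. Since $\Phi$ permutes the components of the interior of $K$, it follows that $\Phi(U)=U$.

By Lemma A2 and the Riemann mapping theorem, the restriction of $\Phi$ to $U$ is conjugate to an automorphism of $H$ without fixed points. Since $r\le1/4$, the domain $U$ contains the open disk of radius $1/4$ about $w_t$ for large $t$. By the Schwarz–Pick lemma, the hyperbolic distance in $U$ from $w_t$ to $\Phi(w_t)$ tends to zero. This excludes the last case of Fact 1. ∎

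*Lemma A4:* There is a holomorphic map $Y:H\to H$ that extends analytically across $(0,n)$ and maps this interval increasingly onto $(y_0,y_n)$, with $Y(k)=y_k$ for $1\le k\le n-1$.

*Proof:* Both $A$ and $B$ are real analytic with positive derivative on $(r,1-r)$, and small upper half-disks centered on this interval lie in $D$. Put

$$I_0=(y_0,y_{n-1}),\qquad I_1=(y_1,y_n),\qquad I=(y_0,y_n).$$

Then small upper half-disks centered on $I_0$ lie in $B(D)$. Moreover $\Phi$ extends analytically across $I_0$ and maps it increasingly onto $I_1$. By (12),

$$x<\Phi(x)<x+2r,\qquad x\in I_0.\tag{14}$$

Since $n\ge3$, we have $y_1<y_{n-1}$, and so $I=I_0\cup I_1$.

We claim that each $x\in I$ is the center of an upper half-disk contained in $U$. For $r<x<1-r$, this holds because $\Omega\subseteq U$. For $y_0<x\le r$, we have $x\in I_0$ and

$$r<y_1<\Phi(x)<3r\le1-r.$$

So $\Phi$ maps a small upper half-disk at $x$ into $\Omega$, and this half-disk lies in $\Phi^{-1}(U)=U$. The case $1-r\le x<y_n$ follows by reflection.

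By Fact 2, $h$ extends across $I$ and is injective there. By continuity, (13) holds on $I_0$. Suppose that $h(x)=\infty$ for some $x\in I$. Then $h$ is also infinite at $\Phi(x)$ if $x\in I_0$, or at $\Phi^{-1}(x)$ if $x\in I_1$. This contradicts injectivity. Hence $h$ is finite on $I$, with positive derivative. By (14), $\epsilon=+1$.

Add a real constant to $h$ so that $h(y_1)=1$. For $2\le k\le n-1$ we have $\Phi(y_{k-1})=A(\eta_k)=y_k$. Thus $h(y_k)=k$ for $1\le k\le n-1$.

As $x\downarrow y_0$, we have $\Phi(x)\to y_1$, so $h(x)\to0$. As $x\uparrow y_{n-1}$, we have $\Phi(x)\uparrow y_n$ and $h(\Phi(x))\to n$. Therefore $h(I)=(0,n)$, and $Y=h^{-1}$ has the required properties. ∎

We can now construct the measure. The Möbius map $y\mapsto y/(1-y)$ preserves $H$. Hence, with the principal logarithm,

$$\theta(s)=\log\frac{Y(s)}{1-Y(s)}$$

satisfies the hypotheses of Fact 3 with $J=(0,n)$. Define $\theta(0)$ and $\theta(n)$ as limits from within this interval. By Lemma A4 and (7),

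$$\theta(k)=\ln\frac{M_{k+1}}{M_k},\qquad 0\le k\le n.$$

For $0<s<s'<n$, Fact 3 gives

$$\theta(s')-\theta(s)=\int_{\mathbb R\setminus[0,n]}\left(\int_s^{s'}\frac{du}{(t-u)^2}\right)\varphi(t)\,dt.$$

By monotone convergence, this remains true when $s=0$ or $s'=n$. The second differences $d_k=\ln M_{k+2}-2\ln M_{k+1}+\ln M_k$ are therefore

$$d_k=\int_{\mathbb R\setminus[0,n]}\frac{\varphi(t)\,dt}{(t-k)(t-k-1)},\qquad 0\le k\le n-1.$$

For these $k$,

$$\frac1{(t-k)(t-k-1)}=\begin{cases}\displaystyle\int_0^1x^k\,x^{-t-1}(1-x)\,dx,& t<0,\\[10pt] \displaystyle\int_1^\infty x^k\,x^{-t-1}(x-1)\,dx,& t>n.\end{cases}$$

All the integrands are nonnegative, so we may exchange the order of integration. This shows that $d_0,\dots,d_{n-1}$ are the moments of orders $0,\dots,n-1$ of one positive measure on $(0,1)\cup(1,\infty)$. By Fact 4, there are finitely many points $x_l$ in this set, and numbers $\kappa_l>0$, such that

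$$d_k=\sum_l\kappa_l(x_l-1)^2x_l^k,\qquad 0\le k\le n-1.$$

The sum is not empty, since $d_0=\theta(1)-\theta(0)>0$.

Let $N_l$ be independent Poisson variables with means $\kappa_l$, and set $Z=\prod_lx_l^{N_l}$. Then

$$\ln E(Z^k)=\sum_l\kappa_l(x_l^k-1).$$

This sequence also has second differences $d_k$ for $0\le k\le n-1$. So $\ln M_k-\ln E(Z^k)$ is an affine function of $k$ on $0\le k\le n+1$, and it vanishes at $k=0$. Thus there is a constant $\rho>0$ such that

$$M_k=E\big((\rho Z)^k\big),\qquad 0\le k\le n+1.$$

For each value $x$ of $\rho Z$, let $\mu$ place mass $(1+x)^{n+1}\Pr(\rho Z=x)$ at the point $p=x/(1+x)$. Since $Z$ takes infinitely many positive values, $\mu$ is a measure on $(0,1)$ with infinite support. It is finite because $Z$ has moments of all orders. At the point $p=x/(1+x)$ we have $p^kq^{n+1-k}=x^k/(1+x)^{n+1}$. Hence

$$\int p^kq^{n+1-k}\,d\mu(p)=E\big((\rho Z)^k\big)=M_k,\qquad 0\le k\le n+1.$$

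This proves the Moment Theorem. ∎

## References

[1] L. V. Ahlfors, *Complex Analysis*, 3rd ed. New York: McGraw-Hill, 1979.

[2] C. Berg, "On powers of Stieltjes moment sequences, II," *J. Comput. Appl. Math.*, vol. 199, pp. 23–38, 2007.

[3] C. Berg and A. J. Durán, "The fixed point for a transformation of Hausdorff moment sequences and iteration of a rational function," *Math. Scand.*, vol. 103, pp. 11–39, 2008.

[4] T. Berg, O. Ordentlich, and O. Shayevitz, "Deterministic finite-memory bias estimation," in *Proc. 34th Conf. Learning Theory*, PMLR vol. 134, 2021, pp. 566–585.

[5] T. Berg, O. Ordentlich, and O. Shayevitz, "Statistical inference with limited memory: A survey," arXiv:2312.15225.

[6] J. Bertoin and M. Yor, "On subordinators, self-similar Markov processes and some factorizations of the exponential variable," *Electron. Commun. Probab.*, vol. 6, pp. 95–106, 2001.

[7] W. F. Donoghue, *Monotone Matrix Functions and Analytic Continuation*. Berlin: Springer-Verlag, 1974.

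[8] M. Hellman and T. Cover, "Learning with finite memory," *Ann. Math. Statist.*, vol. 41, pp. 765–782, 1970.

[9] J. L. Hodges and E. L. Lehmann, "Some problems in minimax point estimation," *Ann. Math. Statist.*, vol. 21, pp. 182–197, 1950.

[10] A. Jain and H. Tyagi, "Effective memory shrinkage in estimation," in *Proc. IEEE Int. Symp. Inform. Theory*, 2018.

[11] F. T. Leighton and R. L. Rivest, "Estimating a probability using finite memory," *IEEE Trans. Inform. Theory*, vol. IT-32, pp. 733–742, Nov. 1986.

[12] J. Milnor, *Dynamics in One Complex Variable*, 3rd ed. Princeton, NJ: Princeton Univ. Press, 2006.

[13] H. Richter, "Parameterfreie Abschätzung und Realisierung von Erwartungswerten," *Blätter der Deutschen Gesellschaft für Versicherungsmathematik*, vol. 3, pp. 147–162, 1957.

[14] F. Samaniego, "Estimating a binomial parameter with finite memory," *IEEE Trans. Inform. Theory*, vol. IT-19, pp. 636–643, Sept. 1973.

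[15] Z. Wu, Z. Wang, and M. Deng, "The cost of working memory in streaming mean estimation," arXiv:2610.39540, 2026.
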